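# Nonparametric empirical Bayes classification: sharp sample size requirements for two or more classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric empirical Bayes classifiers estimate the distribution of the class means across features and then imitate the Bayes rule for that distribution. Unlike most discriminant rules, they can exploit the overall level of a feature as well as the difference between the classes. We determine when the imitation can succeed, for $N$ independent Gaussian features with bounded means and $n$ training observations per class. With two classes, it can succeed uniformly if and only if $n/(\log N)^3\to\infty$. Under this condition, a tuning-free rule based on the bivariate nonparametric maximum likelihood estimator (NPMLE) asymptotically matches an oracle that knows all of the means up to the order of the features. No sparsity, separation or randomness of the means is assumed. When $n/(\log N)^3\to0$, every classifier is sometimes asymptotically no better than guessing while the oracle is nearly perfect. With three or more classes, the necessary and sufficient condition jumps to $n/N\to\infty$.

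## 1. Introduction

When there are many more features than observations, each feature mean is poorly estimated, but the distribution of the means across features can often be estimated well. Empirical Bayes methods use this distribution as a prior. The NPMLE of Kiefer and Wolfowitz (1956) estimates it without tuning parameters and can be approximated by convex optimization (Koenker and Mizera, 2014). For estimating normal means, the resulting procedure nearly matches an oracle even when the means are fixed (Jiang and Zhang, 2009).

Dicker and Zhao (2014) brought the NPMLE to high-dimensional classification. Earlier empirical Bayes rules placed a prior on the difference between the two class means (Greenshtein and Park, 2009; Efron, 2009). Dicker and Zhao modeled both class means, and observed large gains in simulations with fixed means. Feng and Dicker (2018) fitted a joint prior to the pair of means. The theorem of Dicker and Zhao (2014) concerns density estimation, and the published version (Dicker and Zhao, 2016) uses such bounds to control the error of one of their classifiers. The question behind this work is how much training data a classifier needs in order to perform as if it knew the distribution of the means.

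To our knowledge, existing theory does not answer this question. Optimality results for high-dimensional classification typically concern sparse mean differences (Donoho and Jin, 2009; Ingster, Pouet and Tsybakov, 2009; Ouyang and Liang, 2017). General NPMLE bounds grow with the size of the region that holds the standardized means (Saha and Guntuboyina, 2020; for recent univariate results, see Chen and Wu, 2026, and Han, Martínez León and Qian, 2026). Here that region has area of order $n$, so such bounds exceed the entire signal of a problem with nontrivial error rate. Comparisons with permutation oracles have been developed for squared error loss by Greenshtein and Ritov (2009), Han and Niles-Weed (2024), and Liang and Han (2025).

This paper has two main results. The first is that a bivariate NPMLE rule attains the oracle misclassification rate, uniformly over bounded means, once $n\gg(\log N)^3$. The second is that no classifier can do so under a weaker condition, and that with three or more classes one needs $n\gg N$. The main technical step is a bound for the NPMLE that is relative to the signal and loses no logarithmic factor, even though the overall feature levels are arbitrary.

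Section 2 describes the oracles and the classifier. The theorems are stated in Section 3. Section 4 compares the classifier with rules that use only mean differences, and Section 5 discusses open problems. All proofs are in the Supplementary Material.

## 2. High-dimensional classification using the bivariate NPMLE

### 2.1. Setting

There are $k\ge2$ classes, labeled $0,\dots,k-1$. The training data contain $n$ independent observations from $N(\mu^l,I_N)$ for each class $l$, with sample mean $\bar X^l$. Independently, $Y$ is uniform on the classes and $X^{\rm new}\mid Y\sim N(\mu^Y,I_N)$. Let $\mu=(\mu_j^l)$ be the $N\times k$ matrix of means, and assume that its entries lie in $[-B,B]$, where $B\ge1$.

A classifier $\delta$ is a function of the training data and $X^{\rm new}$. Its misclassification rate is $R(\delta;\mu)=P(\delta\ne Y)$. In all limits, $n,N\to\infty$, $k$ is fixed, and $B$ may vary. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_2$ for the standard bivariate normal density.

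### 2.2. Two oracles

Suppose first that the rows of $\mu$ are independent draws from a distribution $F$ on $[-B,B]^k$. Let $R(\delta;F)=E\,R(\delta;\mu)$, and let $R^*(F)=\min_\delta R(\delta;F)$ be the Bayes risk. The hierarchical model of Dicker and Zhao is the case $k=2$, $F=F^0\times F^1$.

For fixed $\mu$, the corresponding oracle knows the rows of $\mu$ but not their order (Hannan and Robbins, 1955). Its risk is
$$R^*(\mu)=\min_\delta\frac1{N!}\sum_\pi R(\delta;\pi\mu),$$
where $\pi$ ranges over permutations of the rows. Any rule that treats the features symmetrically has risk at least $R^*(\mu)$, even if it was designed for this particular $\mu$.

Define the minimax regrets
$$\mathcal E^{\rm ran}=\inf_\delta\sup_F\{R(\delta;F)-R^*(F)\},\qquad \mathcal E^{\rm fix}=\inf_\delta\sup_\mu\{R(\delta;\mu)-R^*(\mu)\}.$$
Since $R^*(F)\ge E\,R^*(\mu)$, we have $0\le\mathcal E^{\rm ran}\le\mathcal E^{\rm fix}$. We prove upper bounds for the larger regret and lower bounds for the smaller.

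### 2.3. The NPMLE rule

Let $k=2$ and $\bar X=(\bar X^0+\bar X^1)/2$. Summarize feature $j$ by $W_j=(A_j,U_j)$, where
$$A_j=\frac{2n\bar X_j+X_j^{\rm new}}{\sqrt{2n+1}},\qquad U_j=\sqrt{n/2}\,(\bar X_j^1-\bar X_j^0).$$
For a distribution $G$ on $\mathbb R^2$, define
$$\ell(G)=\sum_{j=1}^N\log\int\phi_2(W_j-z)\,dG(z),\qquad m_G(x)=\frac{\int z_2\,\phi_2(x-z)\,dG(z)}{\int\phi_2(x-z)\,dG(z)}.$$
Let $\hat G$ be any measurable function of the unordered sample $\{W_j\}$ such that
$$\ell(\hat G)\ge\sup_G\ell(G)-1.\tag{1}$$
Condition (1) holds for the Koenker–Mizera estimator on a rectangular grid that covers the data with spacing $d\le2N^{-1/2}$. Indeed, spreading each NPMLE atom over the corners of its grid cell, with the mean preserved, lowers $\ell$ by at most $Nd^2/4$, by Jensen's inequality.

The classifier is
$$\hat\delta=1\{\langle\hat\theta,X^{\rm new}-\bar X\rangle>0\},\qquad\hat\theta_j=m_{\hat G}(W_j).\tag{2}$$
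It does not use $B$. The new observation is included in $A_j$ because this makes the weights $\hat\theta$ independent of $X^{\rm new}-\bar X$, given $Y$. A variant that requires only one fit for all new observations is given at the end of Section S4.

## 3. Theory for empirical Bayes classification

For $k=2$, standardize the level and the difference of feature $j$ as
$$\vartheta_j=(\beta_j,\theta_j)=\sqrt{n/2}\,(\mu_j^0+\mu_j^1,\ \mu_j^1-\mu_j^0).$$
Let $m$ denote $m_G$ when $G$ is the empirical distribution of the $\vartheta_j$, and put
$$S=S(\vartheta)=\sum_{j=1}^NE\,m(\vartheta_j+Z_j)^2,\qquad Z_j\sim N(0,I_2).$$
Thus $S$ is the part of $\|\theta\|^2$ that is recovered by the ideal posterior mean.

**Theorem 1.** *Suppose that $k=2$ and $n/(B^2\log^3N)\to\infty$. Then, uniformly over $\mu\in[-B,B]^{N\times2}$,*
$$R(\hat\delta;\mu)=\Phi\left(-\sqrt{\frac S{2n}}\right)+o(1),\qquad R^*(\mu)=\Phi\left(-\sqrt{\frac S{2n}}\right)+o(1).$$

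It follows that $\hat\delta$ is asymptotically Bayes for every exchangeable prior on the rows of $\mu$. It is also asymptotically minimax over every subset of $[-B,B]^{N\times2}$ that is closed under permutations of the features, whether the signals are sparse or dense.

**Theorem 2.** *Let $\mathcal E$ be either $\mathcal E^{\rm ran}$ or $\mathcal E^{\rm fix}$.*

*(a) Suppose that $k=2$ and $B\le N^{1/5}$. Then $\mathcal E\to0$ if and only if $n/(B^2\log^3N)\to\infty$. If this ratio tends to zero, then $\mathcal E\to1/2$.*

*(b) Suppose that $k\ge3$. Then $\mathcal E\to0$ if and only if $n/N\to\infty$. If $n/N\to0$, then $\liminf\mathcal E\ge1/k$.*

The following informal count explains the thresholds. The data can distinguish about $B\sqrt n$ feature levels. At each level, a barely detectable group of signals may sit at any of about $(\log N)^{1/2}$ effect sizes, and each such group adds about $\log N$ to $S$. The oracle may therefore hold an advantage of order $B\sqrt n(\log N)^{3/2}$, which must be compared with $n$. A third class supplies a second coordinate for distinguishing features. There are then at least of order $n$ levels, and the advantage is never negligible until $n\gg N$.

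## 4. Comparison with difference-based rules

Call a rule difference-based if it treats the features symmetrically and is unchanged when one vector is added to every observation. Examples are naive Bayes (Bickel and Levina, 2004), FAIR (Fan and Fan, 2008), and the rule of Greenshtein and Park (2009).

The risk of such a rule does not change when every $\beta_j$ is replaced by zero. Let $S_0$ be the value of $S$ after this replacement; Jensen's inequality gives $S_0\le S$. Under the conditions of Theorem 1, every difference-based rule has risk at least $\Phi(-\sqrt{S_0/2n})-o(1)$. So $\hat\delta$ is asymptotically at least as good as all of these rules at every $\mu$.

In the simulation design of Dicker and Zhao, $\mu^0=0$, so $\beta=\theta$. The two coordinates of $\vartheta_j+Z_j$ are then independent measurements of $\theta_j$, and $S/2n$ equals the value that $S_0/2n$ takes when $n$ is doubled. In this design, modeling both means is worth a doubling of the training sample.

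The gain can be much larger. Let $B=1$ and $\log^3N\ll n\ll N$, and put $\epsilon^2=(n/N)^{3/4}$. Give half of the features the midpoint $1/2$ and $\theta_j=\epsilon$, and give the others the midpoint $-1/2$ and $\theta_j=-\epsilon$. Then $S\sim N\epsilon^2\gg n$, whereas $S_0\le2N\epsilon^4\ll n$. The error of $\hat\delta$ tends to zero, while every difference-based rule has error at least $1/2-o(1)$.

## 5. Discussion

With two classes, a polylogarithmic sample is enough to perform as well as if the joint distribution of the means were known. With three classes, this goal cannot be met uniformly when $N$ exceeds $n$. Multiclass empirical Bayes methods therefore need either structural assumptions or a weaker benchmark.

Several questions remain. The theorems locate the thresholds but do not give the rate at which the regret vanishes. We have assumed equal class sizes and a known identity covariance. Finally, rule (2) uses posterior means, whereas Dicker and Zhao use ratios of predictive densities. Theorem 1 shows that predictive densities bring no asymptotic gain above the threshold. We have not shown that a predictive density rule attains that threshold.

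# Supplementary material

## S1. Notation and preliminary lemmas

Put $L=\log N$ and assume that $N$ is large. The constants $C$ and $c$ are absolute unless stated otherwise. In Sections S1–S3, the points $\vartheta_j=(\beta_j,\theta_j)$ are arbitrary, $W_j=\vartheta_j+Z_j$ with independent $Z_j\sim N(0,I_2)$, and $m(W)=(m(W_j))_{j\le N}$.

It is convenient to scale mixing distributions to have total mass $N$. For a measure $G$ of mass at most $N$, let
$$\lambda_G(x)=\int\phi_2(x-z)\,dG(z),\qquad\psi_G(x)=\log\lambda_G(x)+|x|^2/2,\qquad S(G)=\int m_G^2\lambda_G.$$
Write $E_G(\cdot\mid x)$ for posterior expectation. The function $\psi_G$ is convex. Its gradient is the posterior mean and its Hessian is the posterior covariance. We omit $G$ when $G=\sum_j\delta_{\vartheta_j}$. Note that
$$S=E\|m(W)\|^2=E\langle m(W),\theta\rangle,\qquad\|\theta\|^2\le S+N.$$

As in Jiang and Zhang (2009), Jensen's inequality applied to $\exp(|z-x|^2/2)$ gives
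$$E_G(|z-x|^2\mid x)\le2\log\{N/\lambda_G(x)\}.\tag{S1}$$
Since $\nabla\log\lambda=E(z-x\mid x)$, the function $\{2\log(N/\lambda)\}^{1/2}$ is 1-Lipschitz. Call $x$ *regular* if $\lambda(x)\ge N^{-3}$. Within distance $CL^{-1/2}$ of a regular point, $\lambda$ changes by at most a constant factor and $E(|z-x|^2\mid x)\le CL$. We use this repeatedly.

Because $\lambda(W_j)\ge\phi_2(Z_j)$,
$$\sum_jE\big[(1+|Z_j|^4)1\{W_j\text{ is not regular}\}\big]=O(1/N).\tag{S2}$$
For the same reason, there is a constant $C_0$ such that
$$|m(W_j)-\theta_j|\le C(\sqrt L+|Z_j|),\qquad\theta_j^2\le4E\,m(W_j)^2\ \text{ if }|\theta_j|\ge C_0\sqrt L.\tag{S3}$$

For a positive definite $2\times2$ matrix $\Gamma$, let $S_\Gamma=N\,E\{E(z_2\mid\Gamma^{1/2}z+Z)^2\}$, where $z$ is drawn uniformly from the $\vartheta_j$. Then $S_I=S$. Also $S_\Gamma$ is nondecreasing in the positive definite order, since a less precise observation can be simulated from a more precise one. For $\Gamma={\rm diag}(\gamma_1,\gamma_2)$ we use the standard identity (Payaró and Palomar, 2009)
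$$\partial S_\Gamma/\partial\gamma_i=N\,E\{{\rm Cov}(z_2,z_i\mid\Gamma^{1/2}z+Z)^2\}.\tag{S4}$$

**Lemma S1.** *The following hold for every $\vartheta$.*

*(i) $\int(\partial_2m)^2\lambda\le CL(S+1)$ and $\int(\partial_1m)^2\lambda\le CL^3(S+1)$.*

*(ii) Let $1\le\gamma\le2$. Then $S_{{\rm diag}(1,\gamma)}+1\le\gamma^{CL}(S+1)$. If $\gamma^{-1}I\preceq\Gamma\preceq\gamma I$, then $(S_\Gamma+1)/(S+1)$ lies between $\gamma^{-CL^3}$ and $\gamma^{CL^3}$.*

*(iii) ${\rm Var}\|m(W)\|^2+{\rm Var}\langle m(W),\theta\rangle\le CL(S+1)$.*

*Proof of Lemma S1.* (i) Since $(\partial_im)^2\le E(|z-x|^4\mid x)$, points that are not regular contribute $O(1)$, by (S2). Let $h=L^{-1/2}$ and $e=(0,1)$.

The function $\exp(2\psi)\,\partial_2m$ is proportional to
$$\iint(z_2-z_2')^2\exp\{\langle z+z',x\rangle-|z|^2/2-|z'|^2/2\}\,dG(z)\,dG(z'),$$
so it is log-convex. For regular $x$ and $0\le s\le h$, we have $\psi(x+se)+\psi(x-se)-2\psi(x)\le C$. Hence $\partial_2m(x)\le C\{\partial_2m(x+se)+\partial_2m(x-se)\}$. Averaging over $s$ gives
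$$0\le\partial_2m(x)\le Ch^{-1}\{m(x+he)-m(x-he)\}.$$
Squaring and integrating proves the first bound.

For the second, fix $x_2$ and tile the $x_1$-axis by intervals of length $h$. Consider an interval $J$ that contains a regular point, and let $J^*$ be the concentric interval of length $3h$. Let $P$ be the Taylor polynomial of degree $d=\lceil L\rceil$ of $f=\lambda m=\sum_j\theta_j\phi_2(\cdot-\vartheta_j)$, as a function of $x_1$, about the center of $J$. Since $|\phi^{(i)}|\le\sqrt{i!}$,
$$|f-P|+|\partial_1f-P'|\le N^{-10}\|\theta\|_1\quad\text{on }J^*.$$
Legendre's equation gives $\int_{-1}^1(1-y^2)Q'^2\le d(d+1)\int_{-1}^1Q^2$ for polynomials $Q$ of degree $d$. Thus $\int_JP'^2\le CL^3\int_{J^*}P^2$, and
$$\int_J\frac{(\partial_1f)^2}\lambda\le CL^3\int_{J^*}(m^2+N^{-14}\|\theta\|_1^2)\lambda.$$
Sum over $J$ and integrate over $x_2$. The bound follows from $\|\theta\|_1^2\le N(S+N)$ and $\partial_1m=\partial_1f/\lambda-m\,\partial_1\log\lambda$.

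(ii) For diagonal $\Gamma$, apply (i) to the points $\Gamma^{1/2}\vartheta_j$. By (S4), $\gamma_i\,\partial S_\Gamma/\partial\gamma_i$ is at most $CL^3(S_\Gamma+1)$ for $i=1$, and at most $CL(S_\Gamma+1)$ for $i=2$. Integrate, and use monotonicity for general $\Gamma$.

(iii) If $|\theta_j|\ge C_0\sqrt L$, then (S3) bounds the variances of $m(W_j)^2$ and $\theta_jm(W_j)$ by $CL\theta_j^2\le CL\,E\,m(W_j)^2$. Otherwise, splitting at $|Z_j|=3\sqrt L$ bounds their second moments by $CL\,E\,m(W_j)^2+C/N$. Now sum over $j$. $\square$

The next lemma shows that cancellation between positive and negative effects cannot make $S$ small. Define
$$\bar m_G(x)=E_G(|z_2|1\{|z_2|\ge1\}\mid x),\qquad G^\circ=\int_{|z_2|<1}\int_0^1z_2^2(1-s)\,\delta_{(z_1,sz_2)}\,ds\,dG(z).$$

**Lemma S2.** *If $G$ has bounded support, then $\int\bar m_G^2\lambda_G+\int\lambda_{G^\circ}^2/\lambda_G\le CS(G)$.*

*Proof of Lemma S2.* It suffices to prove the inequality for each fixed $x_1$, after normalizing. Let $\zeta$ have the posterior law of $z_2$ given $x_1$ alone. Let $X=\zeta+N(0,1)$ have density $f$, and write $m(X)=E(\zeta\mid X)$. Norms are taken in $L^2(f)$.

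Put $\sigma=E\zeta^2$ and $q=P(|\zeta|<1)$. Since $\sigma=E\{Xm(X)\}\le\|m\|\sqrt{1+\sigma}$, we have $\min(\sigma,\sqrt\sigma)\le\sqrt2\|m\|$. Jensen's inequality gives
$$\int\phi(x-b)^2/f(x)\,dx\le e^4/q\qquad(|b|\le1).$$
By Minkowski's inequality, the second integral in the lemma is therefore at most $e^4\min(\sigma,q)^2/q$. It vanishes if $q=0$.

If $\sigma\ge1/2$, both integrals are at most $C\sigma\le C\|m\|^2$. If $\sigma<1/2$, then $q\ge1/2$ and the second integral is at most $C\sigma^2\le C\|m\|^2$.

To bound the first integral in this case, let $m_+(X)=E(\zeta1\{\zeta\ge1\}\mid X)$ and $\chi(b)=\int m_+(x)\phi(x-b)\,dx$. Both functions are nondecreasing, and $\chi(0)\le C\|m_+\|$ by the Cauchy–Schwarz inequality. Since $\zeta\{\chi(\zeta)-\chi(0)\}\ge0$,
$$E[m(X)\{m_+(X)-\chi(0)\}]=E[\zeta\{\chi(\zeta)-\chi(0)\}]\ge E[\zeta1\{\zeta\ge1\}\{\chi(\zeta)-\chi(0)\}]\ge\|m_+\|^2-\sigma\chi(0).$$
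Hence $\|m_+\|^2\le C\|m\|\|m_+\|$. The same argument applies to $\zeta\le-1$. $\square$

## S2. Accuracy of the NPMLE relative to the signal

In this section and the next, $\vartheta$, $\rho$ and $M$ depend on $N$ and satisfy
$$\max_j|\beta_j|\le\rho,\qquad\rho\ge\sqrt L,\qquad S\le ML,\qquad\frac M{\rho\sqrt L}\to\infty.\tag{S5}$$

**Proposition S1.** *Under (1) and (S5), $\|\hat\theta-m(W)\|^2=o_P(ML)$.*

We need some notation and one lemma. Put
$$g_G=\frac{\lambda_G-\lambda}{\lambda_G+\lambda},\qquad H(G)=\int g_G^2(\lambda_G+\lambda).$$
Let $\mathcal G$ be the set of measures of mass $N$ with $H(G)\le M$. Fix a large constant $D$, let $T=D\sqrt L$, and let $\Omega$ be the set of regular points with $|x_2|\le T$. Points of $\Omega$ satisfy $|x_1|\le4\rho$. By (S2) and (S3),
$$\#\{j:|\theta_j|\ge T/2\}+\int_{\Omega^c}\lambda\le CM/D^2+C.\tag{S6}$$

For $0<h\le L^{-1/2}$, let $\omega_h(x)=m(x+he)-m(x-he)$, where $e=(0,1)$. Lemma S1(i) gives
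$$\int_\Omega\omega_h^2\lambda\le Ch^2L(S+1).\tag{S7}$$
At any point where $|m_G-m|\le C'\sqrt L$,
$$\{m_G(x)-m(x)\}^2\le2\omega_h(x)^2+Ch^{-2}\sum_{s\in\{0,\pm h\}}g_G(x+se)^2,\tag{S8}$$
with $C$ depending on $C'$. This is immediate if one of the three values of $|g_G|$ exceeds $1/2$. Otherwise $|\psi_G-\psi|\le3|g_G|$ at all three points. Then (S8) follows because the derivative of a convex function lies between its backward and forward difference quotients.

**Lemma S3.** *Let $|s|\le L^{-1/2}$ be deterministic, let $i\in\{1,2\}$, and put $f_G(x)=1_\Omega(x)g_G(x+se)^i$. Then*
$$\sup_{G\in\mathcal G}\Big|\sum_jf_G(W_j)-\int f_G\lambda\Big|=O_P\{(M\rho\sqrt L)^{1/2}\}=o_P(M).$$

*Proof of Lemma S3.* Constants in this proof may depend on $D$.

*Step 1: restriction.* Let $\mathcal B=[-10\rho,10\rho]\times[-2T,2T]$, and let $G'$ be the restriction of $G\in\mathcal G$ to $\mathcal B$. Within distance $L^{-1/2}$ of $\Omega$, we have $|\lambda_G-\lambda_{G'}|\le N^{-11}$, and so $|g_G-g_{G'}|\le CN^{-8}$.

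We claim that $S(G')\le CML$. Since $|m_{G'}|\le2T$, inequalities (S7) and (S8) with $h=L^{-1/2}$ give $\int_\Omega m_{G'}^2\lambda\le CML$. By (S6), the same bound holds on $\Omega^c$. The claim follows from $\lambda_{G'}\le\lambda_G\le3\lambda+4g_G^2(\lambda_G+\lambda)$.

We now replace each $G$ by $G'$ and drop the prime. Thus $G$ is supported in $\mathcal B$, and
$$S(G)\le CML,\qquad\int_\Omega g_G(x+se)^2\lambda(x)\,dx\le CM.$$

*Step 2: fixing the denominator.* Let $\bar\lambda_G=\lambda+\lambda_G+N^{-3}$. Then $|\log\bar\lambda_G|\le3L$. Moreover $\log\bar\lambda_G+|x|^2/2$ is convex, because sums of log-convex functions are log-convex.

Cover $\mathcal B$ by $O(\rho/\sqrt L)$ squares of side $\sqrt L$. For a square with center $x_0$, the convex function $\log\bar\lambda_G+|x-x_0|^2/2$ is bounded by $CL$ on the doubled square. It is therefore $C\sqrt L$-Lipschitz on the square itself.

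By Bronshtein (1976), the convex 1-Lipschitz functions on the unit square that are bounded by one have uniform $\epsilon$-entropy $O(1/\epsilon)$. Apply this to each square with $\epsilon$ of order $1/L$. The measures $G$ split into at most $\exp(C\rho\sqrt L)$ classes such that, within a class,
$$1/2\le\bar\lambda_G/\bar\lambda\le2\quad\text{on }\mathcal B,$$
where $\bar\lambda=\bar\lambda_{G_0}$ for a fixed member $G_0$ of the class.

Fix a class and put $q_G=(\lambda_G-\lambda)/\bar\lambda$. With independent random signs $\varepsilon_j$, define
$$\varepsilon(q)=\sum_j\varepsilon_j1_\Omega(W_j)q(W_j+se),\qquad\|q\|_*^2=E\,\varepsilon(q)^2\le C\int_{\mathcal B}q^2\bar\lambda.$$
On $\Omega+se$, the functions $\bar\lambda$ and $\lambda+\lambda_G$ are comparable. So on this set $|g_G|$ and $|q_G|$ are comparable, and $|g_G-g_{\tilde G}|\le C|q_G-q_{\tilde G}|$ for $G,\tilde G$ in the class. In particular, $\|q_G\|_*^2\le CM$.

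By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum in the lemma, taken over this class, is at most $C\,E\sup_G|\varepsilon(q_G)|$.

*Step 3: decomposition.* Tile $\mathcal B$ by cells of side at most $1/2$, with the lines $z_2=\pm1$ on the grid. Call a cell *inner* if it lies in $\{|z_2|<1\}$ and *outer* otherwise. For an outer cell $\mathsf c$, let $u_{\mathsf c}\ge1$ be its distance from the horizontal axis. Taylor's formula in $z_2$ gives
$$\lambda_G(x)=\phi(x_2)\{f_0(x_1)+x_2f_1(x_1)\}+\int\{(x_2-z_2)^2-1\}\phi_2(x-z)\,dG^\circ(z)+\int_{|z_2|\ge1}\phi_2(x-z)\,dG(z).\tag{S9}$$
Here $f_0$ and $f_1$ are convolutions of $\phi$ with signed measures on $[-10\rho,10\rho]$ of total variation at most $N$. Periodize them with period $40\rho$ and discard frequencies above $6\sqrt L$. This approximates them within $N^{-11}$ on $[-10\rho,10\rho]$, using a fixed space of dimension $O(\rho\sqrt L)$. The resulting uniform error $O(N^{-8})$ in $q_G$ is negligible.

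Let $G_{\mathsf c}$ be the restriction of $G$ to $\mathsf c$ if the cell is outer, and the restriction of $G^\circ$ if it is inner. Put $b_{\mathsf c}^2=\int_{\mathcal B}\lambda_{G_{\mathsf c}}^2/\bar\lambda$. The $\lambda_{G_{\mathsf c}}$ are nonnegative, so Lemma S2 yields
$$\sum_{\rm outer}u_{\mathsf c}^2b_{\mathsf c}^2+\sum_{\rm inner}b_{\mathsf c}^2\le CML.\tag{S10}$$

Let $z_{\mathsf c}$ be the center of $\mathsf c$. Let $\nu$ be the probability measure on $\mathcal B$ with density $\phi_2(x-z_{\mathsf c})^2/\{\kappa_{\mathsf c}^2\bar\lambda(x)\}$, where $\kappa_{\mathsf c}$ is a normalizing constant, and let $x_{\mathsf c}$ be its mean. The negative logarithm of this density has Hessian at least $I$. By Brascamp and Lieb (1976), every exponential tilt of $\nu$ has covariance at most $I$. Consequently,
$$1\le E_\nu\exp\langle w,x-x_{\mathsf c}\rangle\le\exp(|w|^2/2).\tag{S11}$$

We can write
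$$\lambda_{G_{\mathsf c}}(x)=\phi_2(x-z_{\mathsf c})\int\exp\langle w,x-x_{\mathsf c}\rangle\,d\sigma(w)$$
for a positive measure $\sigma$ on $[-1/4,1/4]^2$. The lower bound in (S11) gives $\kappa_{\mathsf c}\sigma(\mathbb R^2)\le b_{\mathsf c}$. Expanding the exponential over multi-indices $\alpha$,
$$\frac{\lambda_{G_{\mathsf c}}}{\bar\lambda}=\sum_\alpha a_{\mathsf c\alpha}v_{\mathsf c\alpha},\qquad|a_{\mathsf c\alpha}|\le4^{-|\alpha|}b_{\mathsf c},\qquad v_{\mathsf c\alpha}(x)=\frac{\phi_2(x-z_{\mathsf c})(x-x_{\mathsf c})^\alpha}{\kappa_{\mathsf c}\,\alpha!\,\bar\lambda(x)}.$$
The functions $v_{\mathsf c\alpha}$ do not depend on $G$. The upper bound in (S11) gives $\|v_{\mathsf c\alpha}\|_*\le C$.

For an inner cell, the quadratic factor in (S9) produces three such series, in the functions $L^{-1}x_2^pv_{\mathsf c\alpha}$, $p=0,1,2$. These functions also have norm at most $C$, and their coefficients are at most $2L4^{-|\alpha|}b_{\mathsf c}$. We suppress the index $p$. For inner cells we also replace $b_{\mathsf c}$ by $2Lb_{\mathsf c}$ and set $u_{\mathsf c}=1/L$. Then (S10) reads $\sum_{\mathsf c}u_{\mathsf c}^2b_{\mathsf c}^2\le CML$.

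*Step 4: projection.* Let $d_{\mathsf c}$ be the least nonnegative integer with $2^{d_{\mathsf c}}\ge\sqrt L/u_{\mathsf c}$. Let $\mathcal V$ be the span of $\lambda/\bar\lambda$, the trigonometric terms from (S9) divided by $\bar\lambda$, and all $v_{\mathsf c\alpha}$ with $|\alpha|<d_{\mathsf c}$. Each row has $O(\rho)$ cells, and $\sum_{1\le u\le\sqrt L}\log^2(2\sqrt L/u)=O(\sqrt L)$. Hence $\dim\mathcal V=O(\rho\sqrt L)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$ for $\|\cdot\|_*$. Expanding in an orthonormal basis gives
$$E\sup_G|\varepsilon(\Pi q_G)|\le C(M\dim\mathcal V)^{1/2}.$$
Next, let $\eta_{\mathsf c}=\sum_\alpha2^{-|\alpha|}|\varepsilon(v_{\mathsf c\alpha}-\Pi v_{\mathsf c\alpha})|$. This variable does not depend on $G$, and $E\eta_{\mathsf c}^2\le C$. We have
$$|\varepsilon(q_G-\Pi q_G)|\le\sum_{\mathsf c}2^{-d_{\mathsf c}}b_{\mathsf c}\eta_{\mathsf c}\le\Big(\sum_{\mathsf c}\frac{u_{\mathsf c}^2b_{\mathsf c}^2}L\Big)^{1/2}\Big(\sum_{\mathsf c}\eta_{\mathsf c}^2\Big)^{1/2}.$$
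There are $O(\rho\sqrt L)$ cells. Thus the expected supremum over each class is $O\{(M\rho\sqrt L)^{1/2}\}$.

*Step 5: union bound.* The $f_G$ are bounded by one, and $\sum_j{\rm Var}f_G(W_j)\le CM$. Apply Talagrand's inequality for independent, not necessarily identically distributed variables (Klein and Rio, 2005). With probability at least $1-e^{-y}$, the supremum over a class is at most twice its mean plus $C(\sqrt{My}+y)$. Take $y$ to be a large multiple of $\rho\sqrt L$ and sum over the classes. $\square$

*Proof of Proposition S1.* We first show that $H(\hat G)=o_P(M)$, by the convexity argument of van de Geer (1996). Suppose that $H(\hat G)>\epsilon M$, where $0<\epsilon<1$. Choose $G$ with $H(G)=\epsilon M$ on the segment from $G_*=\sum_j\delta_{\vartheta_j}$ to $\hat G$. Concavity of $\ell$ and (1) give $\ell(G)\ge\ell\{(G+G_*)/2\}-1$. Therefore
$$\sum_jg_G(W_j)\ge\sum_j\log\{1+g_G(W_j)\}\ge-1,\qquad\int g_G\lambda=-H(G)/2=-\epsilon M/2.$$
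By Lemma S3 and (S6), the probability that such a $G$ exists has limit superior at most $C/(\epsilon D^2)$. Since $D$ is arbitrary, $H(\hat G)=o_P(M)$.

Comparing $\hat G$ with $(1-1/N)\hat G+\delta_{W_j}$ in (1) shows that $\lambda_{\hat G}(W_j)\ge e^{-2}\phi_2(0)$. By (S1) and (S2), with probability tending to one, $|\hat\theta_j-m(W_j)|\le C\sqrt L$ for all $j$.

Use this bound when $W_j\notin\Omega$, and use (S8) with $h=\epsilon L^{-1/2}$ when $W_j\in\Omega$. By Lemma S3 with $i=2$,
$$\sum_j1_\Omega(W_j)g_{\hat G}(W_j+se)^2\le CH(\hat G)+o_P(M)=o_P(M).$$
By (S6) and (S7), the remaining terms have total expectation at most $C(\epsilon^2+D^{-2})ML+CL$. Let $\epsilon\to0$ and $D\to\infty$. $\square$

## S3. The permutation oracle

Let $\vartheta^\pi=(\beta^\pi,\theta^\pi)$ be a uniformly random reordering of $\vartheta$. In this section $W=\vartheta^\pi+Z$.

**Proposition S2.** *Under (S5), $E\|E(\theta^\pi\mid W)-m(W)\|^2=o(ML)$.*

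We follow Han, Niles-Weed, Shen and Wu (2025) and Liang and Han (2025) in deducing the comparison from a bound on relative entropy. For a set $J$ of indices, let $P_J$ be the law of $(\vartheta_j+Z_j)_{j\in J}$ in random order. Let $Q_J$ be the product measure with the same marginals, and put
$$\mathcal K(J)={\rm KL}(P_J\|Q_J),\qquad\lambda_J=\sum_{j\in J}\phi_2(\cdot-\vartheta_j).$$

**Lemma S4.** *(i) If the points indexed by $J$ lie in a square of side $1/2$, then $\mathcal K(J)\le C$.*

*(ii) Let $J_1,J_2$ be disjoint and nonempty, and let $\mathcal O=\int\lambda_{J_1}\lambda_{J_2}/(\lambda_{J_1}+\lambda_{J_2})$. Then*
$$\mathcal K(J_1\cup J_2)\le\mathcal K(J_1)+\mathcal K(J_2)+C+\frac12\log\frac{\min(|J_1|,|J_2|)}{1+\mathcal O}.$$

*Proof of Lemma S4.* (i) The matrix with entries $\int\phi_2(x-\vartheta_i)\phi_2(x-\vartheta_j)/\lambda_J(x)\,dx$, for $i,j\in J$, is positive semidefinite and doubly stochastic. Let $1=e_1\ge e_2\ge\cdots$ be its eigenvalues. Han and Niles-Weed (2024, Section 5) show that
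$$1+\chi^2(P_J\|Q_J)\le\prod_{i\ge2}(1-e_i)^{-1}.$$
The sum $\sum_{i\ge2}e_i$ is the average $\chi^2$-divergence of the components from their mixture. By convexity it is at most $e^{1/2}-1$. Thus $\mathcal K(J)\le-\log(2-e^{1/2})$.

(ii) Write $P,Q$ for the two laws associated with $J_1\cup J_2$. Generate $Q$ by first drawing independent group labels. Let $\mathcal A$ be the event that exactly $|J_1|$ labels indicate group 1, and let $Q'$ be the law of the observations given $\mathcal A$. Data processing gives ${\rm KL}(P\|Q')\le\mathcal K(J_1)+\mathcal K(J_2)$. Also,
$${\rm KL}(P\|Q)={\rm KL}(P\|Q')+E_P\log\{Q(\mathcal A\mid W)/Q(\mathcal A)\}.$$
By Stirling's formula, $Q(\mathcal A)\ge c\min(|J_1|,|J_2|)^{-1/2}$.

Given $W$, the labels are independent Bernoulli variables with total variance
$$v=\sum_j\frac{\lambda_{J_1}\lambda_{J_2}}{(\lambda_{J_1}+\lambda_{J_2})^2}(W_j).$$
Fourier inversion gives $Q(\mathcal A\mid W)\le C(1+v)^{-1/2}$. Under $P$, the symmetric statistic $v$ is distributed as a sum of independent $[0,1]$-valued variables with total mean $\mathcal O$. Chebyshev's inequality gives $E_P(1+v)^{-1}\le C/(1+\mathcal O)$, and Jensen's inequality finishes the proof. $\square$

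*Proof of Proposition S2.* We first show that
$$\mathcal K(\{1,\dots,N\})=o(M).\tag{S12}$$
Group the points into cells of side $1/2$, inner and outer as before. We merge the nonempty groups two at a time and add up the costs given by Lemma S4.

Begin with the inner cells. Merge within columns, and then merge adjacent blocks of columns dyadically. Suppose that two groups lie in a set of diameter $d$. Pair off their members and use superadditivity of $(x,y)\mapsto xy/(x+y)$. This gives $\mathcal O\ge\min(|J_1|,|J_2|)\Phi(-d/2)$, so the merge costs at most $C\min(1+d^2,L)$. The total cost of the inner cells is at most
$$C\sum_{i\ge0}\rho2^{-i}\min(4^i,L)=O(\rho\sqrt L).$$
This agrees with the univariate order found by Liang and Han (2025).

Now add the outer cells one at a time, in order of increasing $u_{\mathsf c}$. Let cell $\mathsf c$ contain $N_{\mathsf c}$ points, with intensity $\lambda_{\mathsf c}$. Let $\lambda_<$ be the intensity of the points already merged. Then $\mathcal O\ge\int\lambda_{\mathsf c}\lambda_</\lambda$. If this integral is at least $N_{\mathsf c}/2$, the cost is at most $C$.

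Otherwise, call the cell *exposed*. Its cost is at most $C+\log N_{\mathsf c}$, and $N_{\mathsf c}\le2\int\lambda_{\mathsf c}(\lambda-\lambda_<)/\lambda$. The ordering ensures that $u_{\mathsf c}(\lambda-\lambda_<)\le\bar m\lambda$. By Lemma S2,
$$\sum_{\rm exposed}u_{\mathsf c}^2N_{\mathsf c}\le2\int\bar m^2\lambda\le CML.$$
There are $O(\rho T)$ outer cells with $u_{\mathsf c}\le T$. Among these, Hölder's inequality gives
$$\sum_{\rm exposed}\log N_{\mathsf c}\le4\sum_{\rm exposed}N_{\mathsf c}^{1/4}\le C(ML)^{1/4}\Big(\sum_{u_{\mathsf c}\le T}u_{\mathsf c}^{-2/3}\Big)^{3/4}\le C(DM)^{1/4}(\rho\sqrt L)^{3/4}=o(M).$$
By (S6), the cells with $u_{\mathsf c}>T$ cost at most $CM/D^2+C$ in total. Since $D$ is arbitrary, (S12) follows.

Next, replace $\theta$ by $\sqrt\gamma\,\theta$. Let $\mathcal F_P(\gamma)$ and $\mathcal F_Q(\gamma)$ be the relative entropies of the resulting permutation mixture and product measure with respect to $N(0,I_{2N})$. The two laws have the same marginals, so $\mathcal F_P-\mathcal F_Q$ is the relative entropy between them.

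By the information–estimation identity of Guo, Shamai and Verdú (2005), $2\mathcal F_P'(\gamma)$ is the expected squared norm of the posterior mean of $\theta^\pi$. This quantity is nondecreasing in $\gamma$. Similarly, $2\mathcal F_Q'(\gamma)=S_{{\rm diag}(1,\gamma)}$.

Take $\gamma=1+\epsilon/L$. By Lemma S1(ii), the rescaled points satisfy (S5) with $CM$ in place of $M$, so (S12) applies to them. Hence
$$E\|E(\theta^\pi\mid W)\|^2\le\frac{2\{\mathcal F_P(\gamma)-\mathcal F_P(1)\}}{\gamma-1}\le S_{{\rm diag}(1,\gamma)}+o(ML)\le e^{C\epsilon}(S+1)+o(ML).$$
Since $m(W_j)=E(\theta_j^\pi\mid W_j)$, the quantity in the proposition equals the left side minus $S$. Let $\epsilon\to0$. $\square$

## S4. Proof of Theorem 1

The two classes differ, essentially, by a small rotation. We first bound the effect of a rotation on any test. The use of the concave function $\mathcal I=\phi\circ\Phi^{-1}$ is modeled on Bakry and Ledoux (1996).

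**Lemma S5.** *Let $\zeta\in\mathbb R^N$ be a bounded random vector and let $\Xi$ be any accompanying random element. Let $Z',Z''$ be standard normal vectors, independent of each other and of $(\zeta,\Xi)$. Let $P_\alpha$ be the law of*
$$(\Xi,U,V)=(\Xi,\ \zeta\cos\alpha+Z',\ \zeta\sin\alpha+Z''),$$
*and put $\Lambda=\|E(\zeta\mid\Xi,\zeta+Z')\|$. For any event $\mathcal A$ and any $s\ge0$,*
$$\Big|\frac d{d\alpha}P_\alpha(\mathcal A)\Big|\le s\,\mathcal I\{P_\alpha(\mathcal A)\}+E(\Lambda-s)_+.$$

*Proof of Lemma S5.* Put $U_\alpha=U\cos\alpha+V\sin\alpha$ and $V_\alpha=V\cos\alpha-U\sin\alpha$. The score for $\alpha$ is $\langle E(\zeta\mid\Xi,U_\alpha),V_\alpha\rangle$.

Under $P_\alpha$, the pair $(\Xi,U_\alpha)$ is distributed as $(\Xi,\zeta+Z')$, and $V_\alpha$ is an independent standard normal vector. Given $(\Xi,U_\alpha)$, the score is therefore $N(0,\Lambda^2)$. By the Neyman–Pearson lemma, the derivative is at most $E[\Lambda\,\mathcal I\{P_\alpha(\mathcal A\mid\Xi,U_\alpha)\}]$ in absolute value. Now use $\Lambda\le s+(\Lambda-s)_+$, the bound $\mathcal I\le1$, and concavity of $\mathcal I$. $\square$

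For $W=\vartheta+Z$, put $\xi=\langle\hat\theta,\theta\rangle/\|\hat\theta\|$, with $\xi=0$ if $\hat\theta=0$.

**Lemma S6.** *Suppose that $\max_j|\beta_j|\le\rho$ and $\rho\ge\sqrt L$.*

*(i) Let $\tau>0$ satisfy $\tau^2\rho L^{3/2}\to0$ and $\tau\sqrt S\to d<\infty$. Every test between the two laws of $(W,V)=(\vartheta^\pi+Z,\ \pm\tau\theta^\pi+Z'')$ has average error at least $\Phi(-d)-o(1)$.*

*(ii) If $S/(\rho L^{3/2})\to\infty$, then $\xi\ge\{1-o_P(1)\}\sqrt S$.*

*Proof of Lemma S6.* (i) Let $\alpha_N=\arctan\tau$. Apply Lemma S5 with $\zeta=\theta^\pi/\cos\alpha_N$, and with $\Xi$ equal to the vector of first coordinates of $W$. The two laws in (i) are $P_{\pm\alpha_N}$.

Since $\tau^2L\to0$, Lemma S1(ii) shows that dividing $\theta$ by $\cos\alpha_N$ changes $S$ by $o(\tau^{-2})$. Condition (S5) holds with $M=C_d/(\tau^2L)$. Proposition S2 and Lemma S1(iii) then give $E|\Lambda-\sqrt S|=o(1/\tau)$. Taking $s=\sqrt S$, we obtain, for each $\epsilon>0$ and large $N$,
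$$\alpha_N\Big|\frac d{d\alpha}P_\alpha(\mathcal A)\Big|\le(d+\epsilon)[\mathcal I\{P_\alpha(\mathcal A)\}+\epsilon].$$
Suppose that the probabilities of a sequence of events, at two angles in $[-\alpha_N,\alpha_N]$, tend to $p_1<p_2$. Integrating and letting $\epsilon\to0$ gives
$$\Phi^{-1}(p_2)-\Phi^{-1}(p_1)=\int_{p_1}^{p_2}\frac{dp}{\mathcal I(p)}\le2d.$$
Thus $p_2-p_1\le1-2\Phi(-d)$, which proves (i). The display also rules out $p_1=0$. Hence $P_0$, $P_{\alpha_N}$ and $P_{-\alpha_N}$ are mutually contiguous.

(ii) Fix $d>0$ and use the preceding construction with $\tau=d/\sqrt S$. By Proposition S1 and Lemma S1(iii), $\|\hat\theta-m(W)\|/\|m(W)\|\to0$ in $P_{\alpha_N}$-probability. By contiguity, the same holds under $P_0$.

Under $P_0$, the vector $V$ is standard normal and independent of $W$. So $\langle\hat\theta,V\rangle$ and $\langle m(W),V\rangle$ have the same sign with probability tending to one. By contiguity again, this holds under $P_{\pm\alpha_N}$.

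Both statistics are symmetric in the features, so the error rates of their signs can be computed at the original ordering. By Lemma S1(iii),
$$E\,\Phi(-d\xi/\sqrt S)=E\,\Phi\Big(-\frac{d\langle m(W),\theta\rangle}{\sqrt S\,\|m(W)\|}\Big)+o(1)\to\Phi(-d).$$
It follows that $\limsup P\{\xi\le(1-\epsilon)\sqrt S\}\le\Phi(-d)/\Phi\{-(1-\epsilon)d\}$. The left side does not involve $d$, so we may let $d\to\infty$. $\square$

We now prove Theorem 1. Put $t=(2n)^{-1/2}$, $a=\sqrt{1+t^2}$, $y=2Y-1$ and $V=(X^{\rm new}-\bar X)/a$. The vectors $A,U,V$ are sufficient. Given $y$, they are independent and normal with identity covariance, and
$$EA=a\beta+yt^2\theta/a,\qquad EU=\theta,\qquad EV=yt\theta/a.\tag{S13}$$
It suffices to consider sequences $\mu$ along which $t\sqrt S\to d\in[0,\infty]$. Below, $\rho=CB\sqrt n$. The hypothesis of the theorem gives $t^2\rho L^{3/2}\to0$ and $t^2L^3\to0$.

*Lower bound for the oracle.* Let $d<\infty$, and choose $\eta$ with $t^2\ll\eta\ll L^{-3}$. In place of $A$, give the oracle independent vectors
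$$A'\sim N\Big(\frac{a\beta}{\sqrt{1-\eta}},I\Big),\qquad V'\sim N\Big(\frac{yt^2\theta}{a\sqrt\eta},I\Big).$$
This can only help, because $\sqrt{1-\eta}\,A'+\sqrt\eta\,V'$ can play the role of $A$.

By sufficiency, $(V,V')$ reduces to one vector with mean $y\tau\theta$, where $\tau^2=t^2(1+t^2/\eta)/a^2\sim t^2$. By Lemma S1(ii), the rescaling of $\beta$ changes $S+1$ by a factor $1+o(1)$. Lemma S6(i) gives
$$\liminf R^*(\mu)\ge\Phi(-d).\tag{S14}$$
For $d=\infty$ this is trivial.

*Upper bound for the NPMLE rule.* Let $d>0$ and condition on $y$. By (S13), the mean of $W_j$ is the image of $\vartheta_j$ under a matrix $I+O(t^2)$ that preserves the second coordinate. By Lemma S1(ii), these means have signal $\{1+o(1)\}S$. Lemma S6(ii) therefore gives $\xi\ge\{1-o_P(1)\}\sqrt S$. Given $W$ and $y$, the error probability of (2) is $\Phi(-t\xi/a)$ whenever $\hat\theta\ne0$. Thus
$$\limsup R(\hat\delta;\mu)\le\Phi(-d).\tag{S15}$$

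Both $\hat\delta$ and $1-\hat\delta$ are symmetric in the features, so
$$R^*(\mu)\le R(\hat\delta;\mu)\le1-R^*(\mu).$$
For $d>0$, the theorem follows from the first inequality, (S14) and (S15). For $d=0$, it follows from both inequalities and (S14). $\square$

*Remark.* Refitting can be avoided. Hold out $n'$ observations per class, where $n'\to\infty$ and $n'=o(n/L^3)$. Compute $\hat\theta$ from the standardized sums and differences of the remaining class means. In (2), center $X^{\rm new}$ at the mean of the held-out observations. Lemmas S1(ii) and S6(ii) again give (S15), so Theorem 1 holds for this rule too.

## S5. Proof of Theorem 2

One construction gives both lower bounds.

**Lemma S7.** *Let $r,K$ be positive integers with $r\to\infty$, $K\le\sqrt n/6$ and $\exp(20K^2)\le N/r$. Suppose that $r\le B\sqrt n/2$ if $k=2$, and that $r\le n/(4k)$ if $k\ge3$. Put $\kappa=rK^3/n$. If $\kappa\to\infty$, then $\liminf\mathcal E^{\rm ran}\ge1/k$. If $\kappa$ has a finite positive limit, then $\liminf\mathcal E^{\rm ran}>0$.*

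*Proof of Lemma S7.* Keep $t,a,A,U,V$ as in Section S4, and let $\alpha=\arctan t$.

*The priors.* We define $r$ distinct feature types. A type specifies the midpoint of classes 0 and 1, on a lattice in $[-3B/4,-B/4]$ with spacing $(2n+1)^{-1/2}$. When $k\ge3$, it also specifies the mean of class 2, on a lattice in $[1/k,3/(2k)]$ with spacing $n^{-1/2}$. The assumptions ensure that $r$ types are available. Every class $l\ge3$ has the constant mean $(l-1)/k$.

For $b\in\{K+1,\dots,2K\}$, put $w_b=(r/N)^{1/2}e^{-b^2/2}$. Then $\sum_bw_b\le1/2$. For any real numbers $x_b$,
$$\sum_{b,b'}|x_bx_{b'}|w_bw_{b'}e^{bb'}=\frac rN\sum_{b,b'}|x_bx_{b'}|e^{-(b-b')^2/2}\le\frac{3r}N\sum_bx_b^2.\tag{S16}$$

Let $s_{ib}$, for $1\le i\le r$, be independent Bernoulli$(p)$ variables. Here $p\le1/2$ will be chosen so that $prK\to\infty$. Given $s$, generate each feature independently as follows. Its type $I_j$ is uniform. Given $I_j=i$, let $\zeta_j=b$ with probability $s_{ib}w_b$, and let $\zeta_j=0$ otherwise. Set $\theta_j=\zeta_j\cos\alpha$. The means of classes 1 and 0 are the midpoint plus and minus $t\theta_j$, and both lie in $[-B,0]$. This defines a distribution $F_s$ on $[-B,B]^k$.

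*Classifiers that do not know $s$.* Reveal all the types. For distinguishing class 0 from class 1, the data then reduce to the laws $P_{\pm\alpha}$ of Lemma S5, with $\Xi=(I_j)_{j\le N}$.

Let $\sigma_{ib}$ be the conditional probability that $s_{ib}=1$, given $(I_j,\zeta_j+Z_j')_{j\ge2}$. Given these observations and $I_1$, the density of $\zeta_1+Z_1'$ is at least $\phi/2$. By symmetry and (S16),
$$E\Lambda^2\le\frac{2N}r\sum_i\sum_{b,b'}E(\sigma_{ib}\sigma_{ib'})\,bb'w_bw_{b'}e^{bb'}\le CK^2\sum_{i,b}E\sigma_{ib}^2.$$
Conditioning also on all other entries of $s$ can only increase $E\sigma_{ib}^2$. With those entries fixed, the $\chi^2$-divergence for one feature between $s_{ib}=1$ and $s_{ib}=0$ is at most $2w_b^2e^{b^2}/r=2/N$. Bayes' formula gives
$$E\sigma_{ib}^2\le\frac{p^2}{1-p}(1+2/N)^N\le Cp^2.$$
By Lemma S5, the total variation distance between $P_\alpha$ and $P_{-\alpha}$ is at most $2\alpha E\Lambda\le Cp\sqrt\kappa$. Every classifier therefore satisfies
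$$E_sR(\delta;F_s)\ge(1-Cp\sqrt\kappa)/k.\tag{S17}$$

*A classifier that knows $s$.* With error tending to zero, the average of the coordinates of $X^{\rm new}$ identifies each class $l\ge2$ and separates it from $\{0,1\}$. It remains to distinguish classes 0 and 1.

Consider $A_j$ if $k=2$, and $(A_j,\sqrt n\bar X_j^2)$ if $k\ge3$. On this scale, the types lie on a unit lattice. Let $J_{ij}$ indicate that this statistic falls in the unit cube centered at type $i$. The shift $yt^2\theta_j/a$ in (S13) is at most one in absolute value. Hence, for each value of $(\zeta_j,y)$,
$$P(J_{ij}=1\mid I_j=i,\zeta_j,y)\ge c,\qquad\sum_{i'}P(J_{ij}=1\mid I_j=i',\zeta_j,y)\le1.$$
Classify by the sign of $\langle f,V\rangle$, where
$$f_j=\sum_iJ_{ij}g_i(U_j),\qquad g_i(u)=\sum_bs_{ib}w_b(e^{bu-b^2/2}-1).$$
Given $f$ and $\theta$, the error probability is $\Phi\{-t\langle f,\theta\rangle/(a\|f\|)\}$.

Write $|s_i|=\sum_bs_{ib}$ and $|s|=\sum_i|s_i|$. The following moments are conditional on $s$ and $y$. All terms in $E\langle f,\theta\rangle$ are nonnegative, and $e^{b^2\cos\alpha}-1\ge ce^{b^2}$. Keeping the terms with matching type and matching $b$ gives
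$$E\langle f,\theta\rangle\ge cK|s|.$$
By (S16), $\int g_i^2\phi\le3|s_i|r/N$. Also $\|g_i\|_{L^4(\phi)}\le2|s_i|(r/N)^{1/2}e^{4K^2}$. The Cauchy–Schwarz inequality therefore gives
$$\sum_bw_b\int g_i(u)^2\phi(u-b\cos\alpha)\,du\le4K|s_i|^2(r/N)^{3/2}e^{8K^2}\le C|s_i|r/N.$$
It follows that $E\|f\|^2\le C|s|$ and ${\rm Var}\langle f,\theta\rangle\le CK^2|s|$.

With probability tending to one, $|s|\ge prK/2$ and $\langle f,\theta\rangle\ge cK|s|$. For any fixed $\eta\in(0,1)$, Markov's inequality gives $P(\|f\|^2>C|s|/\eta)\le\eta$. Thus
$$E_sR^*(F_s)\le\frac2k\Big\{(1-\eta)\Phi(-c\sqrt{\eta p\kappa})+\frac\eta2\Big\}+o(1).\tag{S18}$$

Subtract (S18) from (S17). If $\kappa\to\infty$, take $p=\kappa^{-3/4}$, so that $prK\ge\kappa^{1/4}\to\infty$. Letting $\eta\to0$ gives the bound $1/k$. If $\kappa$ has a finite positive limit, take $\eta=1/2$ and let $p$ be a sufficiently small constant. The difference is then at least $(c\sqrt{p\kappa}-Cp\sqrt\kappa)/k-o(1)$, which has a positive limit. $\square$

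We now prove Theorem 2, passing to subsequences as needed.

(a) Sufficiency follows from Theorem 1. Suppose that $n=O(B^2L^3)$, and take
$$r=\lfloor B\sqrt n/2\rfloor,\qquad K=\lfloor\min(\sqrt L,\sqrt n)/7\rfloor.$$
Since $B\le N^{1/5}$, we have $N/r\ge N^{1/2}\ge\exp(20K^2)$ for large $N$. Here $\kappa$ has order $\min(BL^{3/2}/\sqrt n,\ Bn)$. It is bounded away from zero, and it diverges if $n/(B^2L^3)\to0$. Lemma S7 gives both lower bounds. A constant classifier shows that $\mathcal E\le1/2$.

(b) The nearest centroid rule is the Bayes rule for the distributions $N(\bar X^l,I)$. Each of these is within total variation distance $\|\bar X^l-\mu^l\|/2$ of $N(\mu^l,I)$. The risk of this rule therefore exceeds that of the rule that knows $\mu$ by at most $\sqrt{N/n}$. This proves sufficiency.

Conversely, suppose that $n=O(N)$, and take
$$r=\Big\lfloor\min\Big(\frac n{4k},\ e^{-20}N\Big)\Big\rfloor,\qquad K=\Big\lfloor\min\Big(\frac{\sqrt n}6,\ \sqrt{\frac{\log(N/r)}{20}}\Big)\Big\rfloor.$$
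Then $\kappa$ is bounded away from zero, and it diverges if $n/N\to0$. Lemma S7 completes the proof. $\square$

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli* 10.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Dicker, L. H. and Zhao, S. D. (2014). Nonparametric empirical Bayes and maximum likelihood estimation for high-dimensional data analysis. arXiv:1407.2635.

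Dicker, L. H. and Zhao, S. D. (2016). High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. *Biometrika* 103.

Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Phil. Trans. R. Soc. A* 367.

Efron, B. (2009). Empirical Bayes estimates for large-scale prediction problems. *J. Amer. Statist. Assoc.* 104.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* 36.

Feng, L. and Dicker, L. H. (2018). Approximate nonparametric maximum likelihood for mixture models: a convex optimization approach to fitting arbitrary multivariate mixing distributions. *Comput. Statist. Data Anal.* 122.

Greenshtein, E. and Park, J. (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *J. Mach. Learn. Res.* 10.

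Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Han, Y., Martínez León, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Han, Y., Niles-Weed, J., Shen, Y. and Wu, Y. (2025). Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. Preprint.

Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26.

Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.

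Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.

Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc.* 109.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Ouyang, Y. and Liang, F. (2017). An empirical Bayes approach for high dimensional classification. arXiv:1702.05056.

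Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.

van de Geer, S. (1996). Rates of convergence for the maximum likelihood estimator in mixture models. *J. Nonparametr. Stat.* 6.
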